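\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\indic}{\mathbb{I}}
\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\FAR}{\mathsf{FAR}}
\newcommand{\PDC}{\mathsf{PDC}}
\newcommand{\PTC}{\mathsf{PTC}}
\newcommand{\Pidcm}{\Pi_{\mathrm{DCM}}}
\newcommand{\Pidcs}{\Pi_{\mathrm{DCS}}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bY}{\boldsymbol{Y}}

\begin{document}
\title{A Short Proof of Optimality for Data-Efficient\\ Outlying Sequence Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of sensors is considered in which the data at an unknown subset of
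the sensors change in distribution at an unknown time. The change must be
detected quickly, with limits on false alarms, sampling and communication.
Banerjee and Veeravalli proposed the DE-Censor-Max and DE-Censor-Sum algorithms
for this problem and proved that they are asymptotically optimal, the first when
one sensor is affected and the second for every affected subset. A short,
self-contained proof of their results is given that treats both algorithms
together. Each local statistic lies between the sum of the log likelihood ratios
actually observed and the ordinary CuSum statistic. The upper comparison gives a
single false alarm inequality that covers all the required thresholds. The lower
comparison gives the delay by Wald's identity. Only the finiteness and
positivity of the Kullback--Leibler divergences are used.
\end{abstract}

\section{Introduction}\label{sec:intro}
A sensor network that watches a bridge or a habitat may run for a long time
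before anything happens, and an event may then be visible to only some of the
sensors. Since measurements and messages consume energy, the sensors should be
mostly asleep and silent beforehand, without slowing down the eventual alarm.

This is a problem of quickest change detection (QCD). For a single stream, the
standard minimax formulations are those of Lorden \cite{lorden} and Pollak
\cite{pollak}, and Page's CuSum algorithm \cite{page} is asymptotically optimal
for both; see \cite{lai}. For several streams with an unknown affected subset,
Tartakovsky and Veeravalli \cite{tv} used the maximum of the local CuSum
statistics, and Mei \cite{mei10} used their sum. Censored sums are studied in
\cite{lzm}.

Banerjee and Veeravalli introduced a sampling constraint and the DE-CuSum
algorithm in \cite{bv13}, and treated networks in which every sensor is affected
in \cite{bv14}. In \cite{source} they allowed an unknown affected subset, added
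a communication constraint, and proposed the DE-Censor-Max and DE-Censor-Sum
algorithms. Their main results, the two theorems of \cite[Sec.~V]{source}, give
the false alarm rate, the costs and the delay of these algorithms.

The proofs in \cite{source} rest on several earlier analyses. The delay of the
maximum rule is taken from the single-sensor theory of \cite{bv13}. The delay of
the sum rule is bounded by that of a third algorithm, DE-All, which waits until
all local statistics are simultaneously above their own thresholds. The analysis
of DE-All in \cite{bv14} assumes third moments and, following \cite{mei05},
estimates the expected maxima of local first passage and last exit times. The
false alarm bounds come from \cite{tv}. The resulting threshold for the sum rule
is too large by a factor equal to the number of sensors, so a further result
from \cite{mei10} is needed for optimality.

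In this paper we prove both theorems, and the optimality statements drawn from
them, without using any of these results. The main simplification concerns the
delay. We add up the observed log likelihood ratios of the affected sensors and
stop this one sum at the alarm time of the fusion center. No local threshold or
local passage time is introduced, and there is no need to show that the sensors
are large at the same moment. For false alarms, a decomposition according to the
last threshold exceedance handles both fusion rules at once. The argument also
removes the third moment assumption and gives bounds at finite thresholds.

The tools are classical, and several ideas are borrowed. The domination of
DE-CuSum by CuSum, the geometric count of sleep periods and the renewal
computation of the costs are from \cite{bv13,bv14,source}; the geometric count
is also used in \cite{hbb}. Comparing local CuSum statistics with independent
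exponential variables is due to Mei \cite{mei10}, and the inductive proof of the
exponential tail follows Kingman \cite{kingman}. A union bound already converts
such a tail into a false alarm bound \cite{lzm,nw}, but it loses a constant
factor and so does not give the threshold stated in \cite{source} for the
maximum rule. Our lossless version is an inequality form of Kac's recurrence
formula \cite{kac}, related to the restart argument in \cite{lorden}. Splitting
a delay into informative and wasted samples is familiar in controlled sensing;
see \cite{huang,dz} for recent examples. The truncation that disposes of the
overshoot is the one in the usual proof of the elementary renewal theorem.

\section{The DE-CuSum Algorithm at a Single Sensor}\label{sec:single}
Let $X_1,X_2,\dots$ be independent, with density $f_0$ before time $\gamma$ and
density $f_1$ from time $\gamma$ on. We write $\Prob_\gamma$ and
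$\Expect_\gamma$ for the corresponding probability and expectation, with
$\gamma=\infty$ meaning no change. Put $x^+=\max\{x,0\}$ and
$x\wedge y=\min\{x,y\}$. Our only assumption is that the K-L divergences
\begin{equation}\label{eq:KL}
I=D(f_1\,\|\,f_0)\quad\text{and}\quad \bar I=D(f_0\,\|\,f_1)
\quad\text{lie in }(0,\infty).
\end{equation}
Define
\[
Z_n=\log\frac{f_1(X_n)}{f_0(X_n)},\qquad R_n=\sum_{k=1}^nZ_k,\qquad
\tau_-=\inf\{n\ge1:R_n<0\}.
\]
By \eqref{eq:KL} the two laws are mutually absolutely continuous,
$\Expect_1[Z_1]=I$, $\Expect_\infty[Z_1]=-\bar I$ and
$\Expect_\infty[e^{Z_1}]=1$.

We use three textbook facts about an i.i.d.\ sequence $\{\eta_k\}$ with finite
mean: the law of large numbers; that the sequence starts afresh after a stopping
time; and Wald's identity
$\Expect[\sum_{k\le t}\eta_k]=\Expect[\eta_1]\Expect[t]$ for a stopping time $t$
with finite mean.

\begin{algorithm}[DE-CuSum \cite{bv13}]\label{alg:de}
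Fix $\mu>0$ and $h\in[0,\infty]$, and set $W_0=0$. Let
$S_n=\indic_{\{W_{n-1}\ge0\}}$. Observe $X_n$ if and only if $S_n=1$, and put
\[
W_n=\begin{cases}
\max\{W_{n-1}+Z_n,\,-h\}&\text{if }S_n=1,\\
\min\{W_{n-1}+\mu,\,0\}&\text{if }S_n=0.
\end{cases}
\]
\end{algorithm}

The ordinary CuSum statistic, computed from all the data, is given by $C_0=0$
and $C_n=(C_{n-1}+Z_n)^+$. In the next lemma the DE-CuSum recursion may start
from any real value $W_0\ge-h$.

\begin{lemma}\label{lem:one}
\leavevmode
\begin{enumerate}
\item[(a)] For all $n\ge0$, $\sum_{k=1}^nS_kZ_k\le W_n^+$. If $W_0=0$, then also
$W_n^+\le C_n$.
\item[(b)] $\Prob_\infty(C_n>x)\le e^{-x}$ for all $n\ge0$ and all real $x$.
\item[(c)] $q=\Prob_1(\tau_-=\infty)$ is positive. If $h<\infty$, then whatever
the value of $W_0$,
\[
\Expect_1\Big[\sum_{k=1}^\infty(1-S_k)\Big]\le K:=\frac{\lceil h/\mu\rceil}{q}.
\]
\end{enumerate}
\end{lemma}
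\begin{IEEEproof}
(a) If $S_n=1$, then $W_n^+=(W_{n-1}^++Z_n)^+$. If $S_n=0$, then
$W_n^+=W_{n-1}^+=0$. Both inequalities follow by induction.

(b) The claim is trivial if $x<0$ or $n=0$. Otherwise, conditioning on $Z_n$ and
using induction,
\[
\Prob_\infty(C_n>x)=\Prob_\infty(C_{n-1}>x-Z_n)
\le\Expect_\infty[e^{Z_n-x}]=e^{-x}.
\]

(c) Changing measure on each event $\{\tau_-=n\}$ gives
$1-q=\Expect_\infty[e^{R_{\tau_-}};\,\tau_-<\infty]<1$. Call a maximal run of
skipped observations a sleep. A sleep lasts at most $\lceil h/\mu\rceil$ steps
and ends with $W=0$, after which another sleep occurs with probability $1-q$.
The expected number of sleeps is therefore at most
$\sum_{j\ge0}(1-q)^j=1/q$.
\end{IEEEproof}

\section{Problem Formulation for the Sensor Network}\label{sec:problem}
We use the model of \cite{source}. Sensor $\ell\in\{1,\dots,L\}$ has data
$\{X_{n,\ell}\}_{n\ge1}$, independent across $n$ and $\ell$. At time $\gamma$
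the density changes from $f_{0,\ell}$ to $f_{1,\ell}$ at the sensors in an
unknown nonempty set $\kappa$, and stays $f_{0,\ell}$ at the others. Each pair
of densities is known and satisfies \eqref{eq:KL}. The quantities of
Section~\ref{sec:single} now carry a subscript $\ell$. For a set $J$ of sensors
we write $I_J=\sum_{\ell\in J}I_\ell$.

Under a policy $\Pi$, each sensor decides from its own past whether to observe
$X_{n,\ell}$, and then whether to send a message $Y_{n,\ell}$. Let $S_{n,\ell}$
and $T_{n,\ell}$ be the indicators of these two actions. Silence is read as
$Y_{n,\ell}=0$. The fusion center raises the alarm at a stopping time $\tau$ of
the messages. Let $\mathcal I_n$ be the $\sigma$-field of what the sensors have
observed by time $n$, and let $\mathcal F_n\supset\mathcal I_n$ be that of all
the data up to time $n$, observed or not.

The false alarm rate and the two measures of delay are
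\begin{gather*}
\FAR(\Pi)=1/\Expect_\infty[\tau],\\
\WADD(\Pi)=\sup_{\gamma\ge1}\operatorname*{ess\,sup}
\Expect_\gamma[(\tau-\gamma)^+\mid\mathcal I_{\gamma-1}],\qquad
\CADD(\Pi)=\sup_{\gamma\ge1}\Expect_\gamma[\tau-\gamma\mid\tau\ge\gamma],
\end{gather*}
where the last supremum is over those $\gamma$ with
$\Prob_\gamma(\tau\ge\gamma)>0$. Since
$\{\tau\ge\gamma\}\in\mathcal I_{\gamma-1}$, we have $\CADD\le\WADD$. The
pre-change duty cycle and transmission cost, with the sensors left running
indefinitely, are
\[
\PDC_\ell(\Pi)=\limsup_{\gamma\to\infty}\frac1\gamma
\Expect_\infty\Big[\sum_{k=1}^{\gamma-1}S_{k,\ell}\Big],\qquad
\PTC_\ell(\Pi)=\limsup_{\gamma\to\infty}\frac1\gamma
\Expect_\infty\Big[\sum_{k=1}^{\gamma-1}T_{k,\ell}\Big].
\]

\begin{problem}\label{prob:W}
Given $\alpha\in(0,1)$ and $\beta_\ell,\sigma_\ell\in(0,1]$, minimize
$\WADD(\Pi)$ subject to
\begin{equation}\label{eq:constraints}
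\FAR(\Pi)\le\alpha,\qquad\PDC_\ell(\Pi)\le\beta_\ell,\qquad
\PTC_\ell(\Pi)\le\sigma_\ell\qquad(\ell=1,\dots,L).
\end{equation}
\end{problem}
\begin{problem}\label{prob:C}
Minimize $\CADD(\Pi)$ subject to \eqref{eq:constraints}.
\end{problem}

The benchmark for both problems is Lai's lower bound, which is quoted in
\cite{source}. It is used only in Corollary~\ref{cor:opt}. We include Lai's
change of measure argument for completeness.

\begin{theorem}[\cite{lai}]\label{thm:lai}
For each $\kappa$, as $\alpha\to0$,
\[
\inf_{\Pi:\,\FAR(\Pi)\le\alpha}\CADD(\Pi)\ge\frac{|\log\alpha|}{I_\kappa}(1+o(1)).
\]
\end{theorem}
\begin{IEEEproof}
Fix $\epsilon\in(0,1/2)$. Put $b=(1-\epsilon)|\log\alpha|$ and
$n=\lfloor(1-2\epsilon)|\log\alpha|/I_\kappa\rfloor$. If $\FAR(\Pi)\le\alpha$,
then
\[
\sum_{\gamma\ge1}\Prob_\infty(\gamma\le\tau<\gamma+n)\le n
\le n\alpha\sum_{\gamma\ge1}\Prob_\infty(\tau\ge\gamma).
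\]
So some $\gamma$ satisfies $\Prob_\infty(\tau\ge\gamma)>0$ and
$\Prob_\infty(\tau<\gamma+n\mid\tau\ge\gamma)\le n\alpha$. On
$\mathcal F_{\gamma+n-1}$ we have $d\Prob_\gamma/d\Prob_\infty=e^\Lambda$, where
$\Lambda=\sum_{k=\gamma}^{\gamma+n-1}\sum_{\ell\in\kappa}Z_{k,\ell}$. The event
$\{\tau\ge\gamma\}$ is independent of $\Lambda$ and has the same probability
under both measures. Splitting according to whether $\Lambda\le b$ gives
\[
\Prob_\gamma(\tau<\gamma+n\mid\tau\ge\gamma)
\le n\alpha^{\epsilon}+\Prob_\gamma(\Lambda>b).
\]
The right side depends on neither $\gamma$ nor $\Pi$, and tends to $0$ by the
law of large numbers. Hence $\CADD(\Pi)\ge n(1-o(1))$ uniformly in $\Pi$. Now
let $\epsilon\to0$.
\end{IEEEproof}

\section{The DE-Censor-Max and DE-Censor-Sum Algorithms}\label{sec:algs}
The two algorithms of \cite{source} differ only in the function $\Phi$ applied
at the fusion center.

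\begin{algorithm}[\cite{source}]\label{alg:net}
Fix $\mu_\ell>0$, $h_\ell\in[0,\infty]$, $D_\ell\ge0$ and $A\ge0$.
\begin{enumerate}
\item Sensor $\ell$ computes $W_{n,\ell}$ by Algorithm~\ref{alg:de} with
parameters $\mu_\ell$ and $h_\ell$.
\item It transmits $W_{n,\ell}$ when this exceeds $D_\ell$, so that
$Y_{n,\ell}=W_{n,\ell}\indic_{\{W_{n,\ell}>D_\ell\}}$.
\item With $\bY_n=(Y_{n,1},\dots,Y_{n,L})$, the alarm is raised at
$\tau=\inf\{n\ge1:\Phi(\bY_n)>A\}$.
\end{enumerate}
The choice $\Phi(y)=\max_\ell y_\ell$ is DE-Censor-Max, denoted $\Pidcm$. The
choice $\Phi(y)=\sum_\ell y_\ell$ is DE-Censor-Sum, denoted $\Pidcs$.
\end{algorithm}

Both choices of $\Phi$ are nondecreasing in each coordinate. The messages are
nonnegative and satisfy
\begin{equation}\label{eq:censor}
W_{n,\ell}^+-D_\ell\le Y_{n,\ell}\le W_{n,\ell}^+.
\end{equation}

\section{Performance Analysis and Asymptotic Optimality}\label{sec:main}
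Let $\tau_{\ell-}$ be the ladder time $\tau_-$ of sensor $\ell$, and let
$H_\ell=-R_{\tau_{\ell-},\ell}>0$ be the undershoot at that time. Define
\[
V_\ell=\Big\lceil\frac{H_\ell\wedge h_\ell}{\mu_\ell}\Big\rceil,\qquad
U_\ell=\#\{1\le n<\tau_{\ell-}:R_{n,\ell}>D_\ell\}.
\]
Thus $V_\ell$ is the length of the first sleep, written
$\lceil|W_{\tau_{\ell-}}^{h_\ell+}|/\mu_\ell\rceil$ in \cite{source}, and
$U_\ell$ is the number of transmissions before it. For $\ell\in\kappa$ and $c>0$
put $I_\ell(c)=\Expect_1[Z_{1,\ell}\wedge c]$, which increases to $I_\ell$ as
$c\to\infty$. Finally, let $\xi_1,\dots,\xi_L$ be independent exponential
variables with mean one.

The following statement contains both theorems of \cite[Sec.~V]{source}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:KL} at every sensor, and let $\Pi$ be $\Pidcm$ or $\Pidcs$.
\begin{enumerate}
\item[(i)] The false alarm rate satisfies
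\begin{equation}\label{eq:far}
\FAR(\Pi)\le\Prob\big(\Phi(\xi_1,\dots,\xi_L)>A\big).
\end{equation}
In particular, $\FAR(\Pidcm)\le\alpha$ if $A=\log(L/\alpha)$, and
$\FAR(\Pidcs)\le\alpha$ if $A=L\log(L/\alpha)$.

\item[(ii)] For every $\ell$,
\begin{equation}\label{eq:costs}
\PDC_\ell(\Pi)=\frac{\Expect_\infty[\tau_{\ell-}]}
{\Expect_\infty[\tau_{\ell-}]+\Expect_\infty[V_\ell]},\qquad
\PTC_\ell(\Pi)=\frac{\Expect_\infty[U_\ell]}
{\Expect_\infty[\tau_{\ell-}]+\Expect_\infty[V_\ell]}.
\end{equation}
If $h_\ell=\infty$, then $\PDC_\ell(\Pi)\le\mu_\ell/(\mu_\ell+\bar I_\ell)$.

\item[(iii)] Suppose all $h_\ell$ are finite. For $\Pidcs$ let $J=\kappa$, and
for $\Pidcm$ let $J=\{\ell^*\}$ with any $\ell^*\in\kappa$. For every $c>0$ such
that $I_\ell(c)>0$ for all $\ell\in J$,
\begin{equation}\label{eq:delay}
\WADD(\Pi)\le\frac{A+\sum_{\ell\in J}(D_\ell+c)}{\sum_{\ell\in J}I_\ell(c)}
+\max_{\ell\in J}K_\ell.
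\end{equation}
In particular, as $A\to\infty$,
\begin{equation}\label{eq:asym}
\WADD(\Pidcm)\le\frac{A}{I_{\ell^*}}(1+o(1)),\qquad
\WADD(\Pidcs)\le\frac{A}{I_\kappa}(1+o(1)).
\end{equation}
With $A=\log(L/\alpha)$, the first bound is
$|\log\alpha|(1+o(1))/I_{\ell^*}$ as $\alpha\to0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{(i) False alarms.} Let $p$ be the right side of \eqref{eq:far}. Put
$\bC_n=(C_{n,1},\dots,C_{n,L})$ and $\nu=\inf\{n\ge1:\Phi(\bC_n)>A\}$. By
\eqref{eq:censor} and Lemma~\ref{lem:one}(a), $\tau\ge\nu$. Under
$\Prob_\infty$ the coordinates of $\bC_k$ are independent, and by
Lemma~\ref{lem:one}(b) each is stochastically smaller than a unit exponential.
Hence $\Prob_\infty(\Phi(\bC_k)>A)\le p$ for every $k$.

If $\nu\le n$, there is a \emph{last} $k\in\{1,\dots,n\}$ with $\Phi(\bC_k)>A$.
CuSum statistics restarted from zero at time $k$ never exceed the original ones,
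so they raise no alarm at times $k+1,\dots,n$. For fixed $k$, this event for the
restarted statistics is independent of $\bC_k$ and has probability
$\Prob_\infty(\nu>n-k)$. Therefore
\[
\Prob_\infty(\nu\le n)\le\sum_{k=1}^np\,\Prob_\infty(\nu>n-k)
\le p\,\Expect_\infty[\nu].
\]
Either $\Expect_\infty[\nu]=\infty$, or the left side tends to $1$ as
$n\to\infty$. In both cases
$\Expect_\infty[\tau]\ge\Expect_\infty[\nu]\ge1/p$, which is \eqref{eq:far}. For
each of the two stated thresholds,
$p\le\Prob(\max_\ell\xi_\ell>\log(L/\alpha))\le\alpha$.

\smallskip
\emph{(ii) Costs.} We drop the index $\ell$. Choose $a>0$ so that
$\eta_k=(-Z_k)\wedge a$ has positive mean under $\Prob_\infty$. For $n<\tau_-$
we have $\sum_{k\le n}\eta_k\le-R_n\le0$, and one more step adds at most $a$.
Wald's identity at $\tau_-\wedge n$ gives
$\Expect_\infty[\eta_1]\,\Expect_\infty[\tau_-\wedge n]\le a$ for every $n$, so
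$\Expect_\infty[\tau_-]<\infty$. Wald's identity at $\tau_-$ then gives
$\Expect_\infty[H]=\bar I\,\Expect_\infty[\tau_-]$, so
$\Expect_\infty[V]<\infty$ as well.

Starting from $W=0$, the sensor takes $\tau_-$ observations and transmits $U$
times. It then sleeps for $V$ steps and is back at $W=0$. These cycles are
i.i.d., with finite mean length. By the strong law, the fractions of time spent
observing and transmitting converge along the cycle ends $t_j$ to the ratios in
\eqref{eq:costs}. They converge along all times, because the counts are
nondecreasing and $t_{j+1}/t_j\to1$. Bounded convergence gives \eqref{eq:costs}.
If $h=\infty$, then
$\Expect_\infty[V]\ge\Expect_\infty[H]/\mu=\bar I\,\Expect_\infty[\tau_-]/\mu$,
which gives the bound on the $\PDC$.

\smallskip
\emph{(iii) Delay.} The data from time $\gamma$ on are independent of
$\mathcal F_{\gamma-1}$, and the algorithm remembers the past only through the
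values $W_{\gamma-1,\ell}\ge-h_\ell$. It is therefore enough to bound
$\Expect_1[\tau]$ by the right side of \eqref{eq:delay} for arbitrary initial
values $W_{0,\ell}\ge-h_\ell$. Put
\[
M_n=\sum_{\ell\in J}\sum_{k=1}^nS_{k,\ell}\,(Z_{k,\ell}\wedge c).
\]
For $1\le n<\tau$, the choice of $J$ gives
$\sum_{\ell\in J}Y_{n,\ell}\le\Phi(\bY_n)\le A$. Hence, by
Lemma~\ref{lem:one}(a) and \eqref{eq:censor},
\[
M_n\le\sum_{\ell\in J}W_{n,\ell}^+\le A+\sum_{\ell\in J}D_\ell.
\]
The final bound also holds for $M_0=0$, and one step increases $M$ by at most
$|J|c$. So for any $n$ and $t=\tau\wedge n$,
\begin{equation}\label{eq:upper}
M_t\le A+\sum_{\ell\in J}(D_\ell+c).
\end{equation}
On the other hand, $S_{k,\ell}\indic_{\{t\ge k\}}$ is
$\mathcal F_{k-1}$-measurable and hence independent of $Z_{k,\ell}$. Taking
expectations term by term, as in Wald's identity, and then using
Lemma~\ref{lem:one}(c),
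\begin{equation}\label{eq:lower}
\Expect_1[M_t]=\sum_{\ell\in J}I_\ell(c)\,
\Expect_1\Big[\sum_{k=1}^tS_{k,\ell}\Big]
\ge\sum_{\ell\in J}I_\ell(c)\big(\Expect_1[t]-K_\ell\big).
\end{equation}
Comparing \eqref{eq:upper} with \eqref{eq:lower} and letting $n\to\infty$ proves
\eqref{eq:delay}. Taking $c=\sqrt A$ gives \eqref{eq:asym}.
\end{IEEEproof}

For the sum rule, the right side of \eqref{eq:far} is the Gamma tail
\[
G_L(A)=e^{-A}\sum_{j=0}^{L-1}\frac{A^j}{j!},
\]
which decreases continuously from $1$ to $0$. Let $A_\alpha$ solve
$G_L(A_\alpha)=\alpha$. This is a threshold of the kind for which \cite{source}
appeals to \cite{mei10}.

\begin{corollary}\label{cor:opt}
Fix $\beta_\ell,\sigma_\ell\in(0,1]$. Take any $D_\ell\ge0$ and
$h_\ell\in(0,\infty)$, and any
\[
0<\mu_\ell\le(\beta_\ell\wedge\sigma_\ell)\,
\frac{\Expect_\infty[H_\ell\wedge h_\ell]}{\Expect_\infty[\tau_{\ell-}]}.
\]
Then $\Pidcs$ with $A=A_\alpha$ and $\Pidcm$ with $A=\log(L/\alpha)$ satisfy
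\eqref{eq:constraints} for every $\alpha\in(0,1)$. Moreover, as $\alpha\to0$,
\[
\CADD(\Pi)\sim\WADD(\Pi)\sim\frac{|\log\alpha|}{I_\kappa}
\]
for $\Pi=\Pidcs$ and every nonempty $\kappa$, and for $\Pi=\Pidcm$ and every
$\kappa$ with one element. In these cases the algorithms are asymptotically
optimal for Problems~\ref{prob:W} and~\ref{prob:C}.
\end{corollary}
\begin{IEEEproof}
The false alarm constraint holds by Theorem~\ref{thm:main}(i). Since
$U_\ell\le\tau_{\ell-}$ and $V_\ell\ge(H_\ell\wedge h_\ell)/\mu_\ell$,
\eqref{eq:costs} gives $\PTC_\ell\le\PDC_\ell\le\beta_\ell\wedge\sigma_\ell$.
From $e^{-A}\le G_L(A)\le e^{-A}(1+A)^{L-1}$ we get
\[
|\log\alpha|\le A_\alpha\le|\log\alpha|+(L-1)\log(1+A_\alpha),
\]
so $A_\alpha\sim|\log\alpha|$. The upper bounds \eqref{eq:asym} now match the
lower bound of Theorem~\ref{thm:lai}, and $\CADD\le\WADD$.
\end{IEEEproof}

The delay conclusion holds equally for any other fixed $\mu_\ell>0$,
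$h_\ell<\infty$ and $D_\ell\ge0$. The particular choice above serves only to
meet the two budgets.

\section{Conclusions}
We gave one proof of the performance guarantees and the asymptotic optimality of
the DE-Censor-Max and DE-Censor-Sum algorithms of Banerjee and Veeravalli. It
rests on the inequalities $\sum_{k\le n}S_kZ_k\le W_n^+\le C_n$. Before the
change, the right inequality bounds the false alarm rate by a tail probability
of independent exponential variables. After the change, each affected sensor
skips a bounded expected number of observations in total, and the left
inequality reduces the delay to Wald's identity. No auxiliary detection
algorithm, local passage time estimate or higher moment is needed.

\end{document}
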